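# A HOMOTOPY METHOD FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH SHARP BOUNDS ON PATH LENGTH AND ITERATION COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a probability-one homotopy for player-convex generalized Nash equilibrium problems with equality and inequality constraints on possibly unbounded sets. We assume a coercivity condition and a feasible-set map that is nonempty-valued and lower semicontinuous. The path from almost every admissible start then leads to equilibria. In the version that relaxes all constraints, every start is admissible and no constraint qualification is needed. The main results are quantitative, and they require neither monotonicity nor a nonsingular Jacobian. Suppose that there are $n\ge2$ strategy variables and that the KKT data are of class $C^k$, $k\ge2$. Under the Mangasarian–Fromovitz condition, the strategies travel an expected distance $O(\varepsilon^{-(n-1)/k})$ before the accuracy is $O(\varepsilon)$. Under linear independence, an Euler–Newton method supplied with a Lipschitz bound reaches this accuracy in $O(\varepsilon^{-1-(n-2)/k})$ expected steps. Both exponents are best possible for this method. These results correct and strengthen a theorem of Fan, Jiang and Li.

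*2020 Mathematics Subject Classification.* Primary: 90C33, 65H20; Secondary: 91A10.

*Key words and phrases.* Generalized Nash equilibrium problem, homotopy method, global convergence, path length, iteration complexity.

## 1. Introduction

Nash equilibrium is the basic solution concept for non-cooperative decisions. In the generalized Nash equilibrium problem (GNEP), the rivals of a player affect both the player's cost and the player's feasible set. The classical existence theorems are due to Debreu [8] and Rosen [21], and applications are surveyed in [11].

One family of algorithms works on the joint KKT system. It includes the potential reduction method [10] and the recent sequential linear complementarity method [9], whose global convergence rests on nonsingularity or monotonicity conditions. Augmented Lagrangian methods [17] need less structure, but they solve an equilibrium subproblem at every iteration. Iteration bounds for first-order methods are known in monotone settings [16].

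Homotopy methods form another family. There are special ones for polynomial games [18] and for monotone problems [4]. For general smooth data, Xu, Dai and Yu [24] applied the probability-one approach of Chow, Mallet-Paret and Yorke [6] on a bounded region, under a normal cone condition. Fan, Jiang and Li [12] allowed unbounded regions and initial points that violate the equality constraints. Their main theorem asserts that almost every path approaches the solution set, but it does not say how long this takes. The general theory [23] gives finite arc length if the Jacobian at the end point is nonsingular. That condition often fails for GNEPs, and it does not provide a bound on the length.

Quantitative results on path following are available in other settings. For polynomial systems, the number of steps is controlled by a condition length, whose mean can be estimated [22, 2]. Renegar [20] estimated the expected number of pivots per unit length of a smooth path. The closest work known to us is that of Attias et al. [3], who bound path length and running time for fixed point problems when the map itself is randomly perturbed.

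In this paper the game is fixed and only the start is random. We assume player convexity, coercivity, and nonempty lower semicontinuous feasible sets (Assumption 2 below), and we improve the theorem of [12] in three ways.

1. *Convergence.* Linear independence is not required, and equality constraints may be coupled. Any inequality may be relaxed, so that the initial point need not satisfy it; the assumptions are imposed on the set defined by the remaining inequalities. The theorem of [12] is false as stated (Example 3.1), and Assumption 2 covers its natural correction.
2. *Length.* Let the data be $C^k$ and let there be $n\ge 2$ strategy variables. The expected length of the strategy path down to the parameter value $\varepsilon$ is $O(\varepsilon^{-3(n-1)/(2k)})$. Under the Mangasarian–Fromovitz condition it is $O(\varepsilon^{-(n-1)/k})$.
3. *Iterations.* Given a Lipschitz bound, an Euler–Newton method needs $O(\varepsilon^{-1-n/k})$ expected steps under the Mangasarian–Fromovitz condition. Under the linear independence condition of [12] it needs $O(\varepsilon^{-1-(n-2)/k})$. For $C^\infty$ data, both bounds give $O(\varepsilon^{-1-\delta})$ for every $\delta>0$, in every dimension.

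The exponents do not involve the number of constraints. The constants depend on the game and may grow rapidly with its size, as the lower bounds of [15] lead one to expect. We prove that the exponents $(n-1)/k$ and $1+(n-2)/k$ are sharp for our homotopy and step rule. We do not claim optimality among all algorithms.

Several tools are borrowed. The relaxed complementarity equation is of the kind used in regularized non-interior continuation [26]. The coercivity condition is of a type familiar for quasi-equilibrium problems [7]. Counting steps by a condition length follows Shub [22]. Replacing a $C^k$ map by Taylor polynomials on small cubes is Yomdin's method for quantitative Sard theorems [25].

Section 2 constructs the homotopy and proves the convergence theorem and the bounds. Section 3 gives the counterexample and the sharpness examples. Section 4 concludes.

## 2. The equilibrium problem and the homotopy method

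There are $N$ players. Player $i$ chooses $x^i\in\mathbb R^{n_i}$, and we write $x=(x^i,x^{-i})\in\mathbb R^n$, where $n\ge2$. The constraints are $g_j(x)\le0$ for $j=1,\dots,m$ and $h_j(x)=0$ for $j=1,\dots,l$. Each constraint has a nonempty set of *owners*, the players who must respect it. Let $X^i(x^{-i})$ be the set of $y^i$ such that $(y^i,x^{-i})$ satisfies the constraints owned by player $i$. A point $x$ is an *equilibrium* if, for every $i$, the block $x^i$ solves

$$\min_{y^i}\ u_i(y^i,x^{-i})\quad\text{s.t.}\quad y^i\in X^i(x^{-i}).\tag{1}$$

For a constraint function $f$, let $f(y|x)$ be its value when its owners use their blocks of $y$ and the other players use their blocks of $x$. Put $\Box f(x)=\nabla_yf(y|x)|_{y=x}$. Let $\Box g$ and $\Box h$ be the matrices with columns $\Box g_j$ and $\Box h_j$, and let $\Box u=(\nabla_{x^i}u_i)_{i=1}^N$. Define

$$C=\{x:g(x)\le0,\ h(x)=0\},\qquad K(x)=\{y:g(y|x)\le0,\ h(y|x)=0\}.$$

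If every constraint has one owner, as in [12], then $K(x)=\prod_iX^i(x^{-i})$. If all players own all constraints, as in [21], then $K(x)=C$.

If $x\in C$ and $y^i\in X^i(x^{-i})$, then $(y^i,x^{-i})\in K(x)$. So, when each $u_i$ is convex in $x^i$, the point $x$ is an equilibrium provided that

$$x\in C,\qquad (x-y)^\top\Box u(x)\le0\quad\text{for all }y\in K(x).\tag{2}$$

The corresponding KKT system for $w=(x,\lambda,\beta)\in\mathbb R^d$, $d=n+m+l$, is

$$S(w):=\Box u(x)+\Box g(x)\lambda+\Box h(x)\beta=0,\qquad h(x)=0,\qquad 0\le\lambda\perp -g(x)\ge0.\tag{3}$$

Fan, Jiang and Li [12] take equality constraints that involve only their owner's variables. They start from a point with $g(x^{(0)})<0$ and follow the solutions of

$$(1-\mu)S(w)+\mu(x-x^{(0)})=0,\qquad \lambda_jg_j(x)=\mu\lambda_j^{(0)}g_j(x^{(0)}),\qquad h(x)=\mu\beta.\tag{4}$$

Their hypotheses are as follows.

**Assumption 1** ([12]).

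- (C1) The costs and inequality constraints are $C^3$ and convex in the owner's variables, and $h$ is affine.
- (C2) At each point of $C$, each player's active constraint gradients are linearly independent.
- (C3) Some point of $C$ satisfies $g<0$.
- (C4) For some $z\in C$, we have $(x-z)^\top\Box u(x)>0$ whenever $g(x)\le0$ and $\|x\|$ is large.

To construct our homotopy, choose a set $J\subseteq\{1,\dots,m\}$ of inequalities that are to hold along the path. The other inequalities are relaxed. Put $\theta_j=0$ for $j\in J$ and $\theta_j=1$ otherwise, and let

$$\Omega=\{x:g_j(x)\le0\text{ for all }j\in J\}.$$

A point $a$ is *admissible* if, for each $j\in J$, we have $g_j(a)<0$, and also $g_j(a|x)<0$ for all $x\in\Omega$ with $g_j(x)=0$. Let $\Omega^0$ be the set of admissible points. If $J=\emptyset$, then $\Omega^0=\mathbb R^n$. If the constraints in $J$ involve only their owners' variables, then $\Omega^0=\{a:g_j(a)<0,\ j\in J\}$.

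For $p=(a,b,c)\in\Omega^0\times\mathbb R^m_{++}\times\mathbb R^l$, the homotopy equation is

$$H_p(w,\mu)=\begin{pmatrix}(1-\mu)S(w)+\mu(x-a)\\ \big(\lambda_j(\theta_j\mu\lambda_j-g_j(x))-\mu b_j\big)_{j=1}^m\\ \mu(\beta-c)-h(x)\end{pmatrix}=0.\tag{5}$$

For $J=\{1,\dots,m\}$ and $c=0$, this is (4). We write $H_p^{-1}(0)$ for the set of solutions with $\lambda>0$ and $0<\mu\le1$. On this set $x\in\Omega$. At $\mu=1$ there is exactly one such solution $w^{(0)}$: it has $x=a$ and $\beta=c+h(a)$, and $\lambda_j$ is the positive root of $\lambda_j(\theta_j\lambda_j-g_j(a))=b_j$.

We use three classical facts. Below, $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of a $d\times(d+1)$ matrix, $\sigma=\sigma_d$, and $ds$ denotes arc length.

**Lemma 2.1** (Sard's theorem and one-manifolds; see [1, 6, 19]). *Almost every $p$ is a regular value of a given $C^2$ map $\mathbb R^{d+1}\to\mathbb R^d$. A connected one-manifold with exactly one boundary point is homeomorphic to $[0,\infty)$.*

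**Lemma 2.2** (Area and coarea formulas [13]). *Let $A\subset\mathbb R^{d+1}$ and $f\ge0$ be Borel. For $C^1$ maps $\Xi:\mathbb R^{d+1}\to\mathbb R^{d+1}$ and $\Psi:\mathbb R^{d+1}\to\mathbb R^d$,*

$$\int_A|\det D\Xi|=\int\#\big(A\cap\Xi^{-1}(y)\big)\,dy,\qquad \int_Af\,\sigma_1(D\Psi)\cdots\sigma_d(D\Psi)=\int\!\!\int_{A\cap\Psi^{-1}(p)}f\,ds\,dp.$$

**Lemma 2.3** (Bézout's inequality [5]). *A system of $j$ real polynomial equations of degree at most $q$ in $j$ unknowns has at most $q^j$ solutions with nonsingular Jacobian.*

Our hypotheses are the following.

**Assumption 2.**

- (A1) Each $u_i$ is differentiable and convex in $x^i$, each $g_j(\cdot|x)$ is convex, and each $h_j(\cdot|x)$ is affine. The *data* $\Box u,g,h,\Box g,\Box h$ are $C^k$ on $\mathbb R^n$ for an integer $k\ge2$.
- (A2) $K(x)\ne\emptyset$ for all $x\in\Omega$. There are $R$ and $\vartheta<1$ such that every $x\in\Omega$ with $\|x\|>R$ has some $y\in K(x)$ with $\|y\|\le\vartheta\|x\|$ and $(x-y)^\top\Box u(x)\ge0$.
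- (A3) If $x_\nu\in\Omega$, $x_\nu\to x\in C$ and $y\in K(x)$, then $\operatorname{dist}(y,K(x_\nu))\to0$.

The sharper bounds use one of two constraint qualifications.

- (MF) For each $x\in C$, the relations $\Box g(x)\lambda+\Box h(x)\beta=0$, $\lambda\ge0$ and $\lambda_jg_j(x)=0$ for all $j$ imply $(\lambda,\beta)=0$.
- (LI) The same implication holds without the restriction $\lambda\ge0$.

Looking at each player's block shows that (C2) implies (LI), and clearly (LI) implies (MF).

**Lemma 2.4.** *Under (A1), condition (MF) implies (A3).*

*Proof.* Let $x\in C$. By (MF), $\Box h(x)$ has full column rank. By Motzkin's theorem of the alternative, there is a direction orthogonal to its columns that has negative inner product with every active $\Box g_j(x)$. A short step in this direction gives a point $\hat y$ with $g(\hat y|x)<0$ and $h(\hat y|x)=0$. By convexity, points with these two properties are dense in $K(x)$.

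Let $\hat y$ be any such point and let $x_\nu\to x$. By the rank condition, the projection of $\hat y$ onto the affine space $\{y:h(y|x_\nu)=0\}$ tends to $\hat y$. Hence it belongs to $K(x_\nu)$ for large $\nu$. ∎

**Remark.** The proof in [12] uses two properties that do not follow from Assumption 1. The point $z$ in (C4) must belong to $K(x)$ whenever $g(x)\le0$, and $x^{(0)}$ must be admissible. If these are added, Assumption 2 and (LI) hold with $J=\{1,\dots,m\}$. All results below therefore apply under the corrected hypotheses of [12].

For the rest of this section, Assumption 2 is in force. We fix a compact set $P\subset\Omega^0\times\mathbb R^m_{++}\times\mathbb R^l$ of positive measure, and $\mathbb E$ denotes the mean over $p$ uniformly distributed in $P$. The notation $\lesssim$ hides a constant that depends only on the game, $J$, $k$ and $P$. Let

$$Z=\{(w,\mu,p):p\in P,\ (w,\mu)\in H_p^{-1}(0)\},\qquad v=\big((\lambda_j)_{j\notin J},\beta\big).$$

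**Lemma 2.5.** *For almost every $p\in P$, the set $H_p^{-1}(0)$ is a $C^k$ one-manifold whose only boundary point is $(w^{(0)},1)$.*

*Proof.* We have $H_p(w,\mu)=\mu(\Phi(w,1/\mu)-p)$, where

$$\Phi(w,\tau)=\Big(x+(\tau-1)S(w),\ \ (\theta_j\lambda_j^2-\tau\lambda_jg_j(x))_j,\ \ \beta-\tau h(x)\Big).\tag{6}$$

By Lemma 2.1, almost every $p$ is a regular value of $\Phi$. For such $p$, zero is a regular value of $H_p$ on $\{\mu>0\}$.

At $(w^{(0)},1)$, the matrix $\partial_wH_p$ is block triangular. Its diagonal blocks are two identity matrices and a diagonal matrix with entries $2\theta_j\lambda_j-g_j(a)=\theta_j\lambda_j+b_j/\lambda_j>0$. So the zero set meets $\{\mu=1\}$ transversally. ∎

**Lemma 2.6.** *On $Z$ we have $\|x\|\lesssim1$ and $\|(\lambda,\beta)\|\lesssim1+\|v\|\lesssim1/\mu$.*

*Proof.* By (A1), for every $y$,

$$(x-y)^\top\Box g_j(x)\ge g_j(x)-g_j(y|x),\qquad (x-y)^\top\Box h_j(x)=h_j(x)-h_j(y|x).\tag{7}$$

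By (5),

$$\lambda_jg_j(x)=\mu(\theta_j\lambda_j^2-b_j),\qquad \beta_jh_j(x)\ge\tfrac\mu2(\beta_j^2-c_j^2).\tag{8}$$

Let $\kappa=\max_P(\sum_jb_j+\|c\|^2/2)$. Take $y\in K(x)$ and multiply the first block of (5) by $x-y$. Then (7) and (8) give

$$(1-\mu)\Big[(x-y)^\top\Box u(x)+\tfrac\mu2\|v\|^2-\mu\kappa\Big]+\mu(x-y)^\top(x-a)\le0.\tag{9}$$

If $\|x\|>R$, choose $y$ as in (A2). Then

$$(1-\vartheta)\|x\|^2-2\|a\|\|x\|\le(x-y)^\top(x-a)\le\kappa,$$

so $x$ is bounded. Next, (5) gives

$$\mu\lambda_j=\tfrac12\Big(g_j(x)+\sqrt{g_j(x)^2+4\mu^2b_j}\Big)\quad(j\notin J),\qquad \mu\beta=h(x)+\mu c.\tag{10}$$

Hence $\|v\|\lesssim1/\mu$. For every $j$, (5) also gives

$$\lambda_j\le\mu b_j/|g_j(x)|\quad\text{whenever }g_j(x)<0.\tag{11}$$

It remains to bound $\lambda_j$ for $j\in J$. There is $\eta>0$ such that, on $Z$ and for $j\in J$,

$$g_j(x)\ge-\eta\quad\Longrightarrow\quad g_j(x)-g_j(a|x)\ge\eta.$$

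Otherwise compactness would give $x\in\Omega$, $a\in\Omega^0$ and $j\in J$ with $g_j(x)=0\le g_j(a|x)$, which contradicts admissibility.

Let $I=\{j\in J:g_j(x)\ge-\eta\}$. The multipliers with $j\in J\setminus I$ are bounded by (11). If $\mu<1$, the first block of (5) gives $(x-a)^\top S(w)\le0$. By (7) with $y=a$, it follows that $\eta\sum_{j\in I}\lambda_j\lesssim1+\|v\|$. If $\mu=1$, then $\lambda_j=-b_j/g_j(a)$ for $j\in J$, and this is bounded on $P$. ∎

**Lemma 2.7.** *If $\mu\to0$ and $x\to x^*$ along a sequence in $Z$, then $x^*$ satisfies (2). Moreover, $\|(\lambda,\beta)\|\lesssim\mu^{-1/2}$ on $Z$. Under (MF), $\|(\lambda,\beta)\|\lesssim1$ on $Z$.*

*Proof.* By Lemma 2.6 we may assume that $\mu(\lambda,\beta)\to(\bar\lambda,\bar\beta)$. By (10), $\bar\beta=h(x^*)$ and $\bar\lambda_j=g_j(x^*)_+$ for $j\notin J$. By (8), $\bar\lambda_jg_j(x^*)=0$ for $j\in J$. Multiplying the first block of (5) by $\mu$ and passing to the limit gives

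$$\Box g(x^*)\bar\lambda+\Box h(x^*)\bar\beta=0.$$

Since $x^*\in\Omega$, there is some $y\in K(x^*)$. Taking the inner product with $x^*-y$ and using (7), we get

$$0\ge\bar\lambda^\top g(x^*)+\bar\beta^\top h(x^*)=\sum_{j\notin J}g_j(x^*)_+^2+\|h(x^*)\|^2.$$

Thus $x^*\in C$.

Now let $y^*\in K(x^*)$. By (A3) we can choose $y\in K(x)$ along the sequence with $y\to y^*$. Then (9) yields

$$(x^*-y^*)^\top\Box u(x^*)+\limsup\tfrac\mu2\|v\|^2\le0.$$

This proves (2). The choice $y^*=x^*$ shows that $\mu\|v\|^2\to0$.

If $\mu\|v\|^2\to\infty$ along some sequence in $Z$, then $\mu\to0$ by Lemma 2.6, and a subsequence contradicts what was just shown. So $\|v\|\lesssim\mu^{-1/2}$, and Lemma 2.6 gives the second claim.

Finally, suppose that $\|(\lambda,\beta)\|\to\infty$ along a sequence in $Z$. Then $\mu\to0$, and we may assume that $x\to x^*\in C$ and that the normalized multipliers converge to a unit vector $(\hat\lambda,\hat\beta)$. By (5), $\Box g(x^*)\hat\lambda+\Box h(x^*)\hat\beta=0$. By (11), $\hat\lambda_j=0$ whenever $g_j(x^*)<0$. Since $\hat\lambda\ge0$, this is impossible under (MF). ∎

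**Lemma 2.8.** *Under (LI), any two points $(w,\mu,p)$ and $(w',\mu',p')$ of $Z$ satisfy*

$$\|w-w'\|\lesssim\delta:=\|x-x'\|+\mu+\mu'.$$

*Proof.* Suppose that $\|w-w'\|/\delta\to\infty$ along a sequence of pairs. Since $Z$ is bounded, $\delta\to0$, and we may assume that $x,x'\to x^*\in C$. Let $I=\{j:g_j(x^*)=0\}$. By (11), $\lambda_j$ and $\lambda_j'$ are $O(\delta)$ for $j\notin I$. By (5), $S(w)$ and $S(w')$ are $O(\delta)$. The data are locally Lipschitz, so subtraction gives

$$\sum_{j\in I}(\lambda_j-\lambda_j')\Box g_j(x)+\Box h(x)(\beta-\beta')=O(\delta).$$

By (LI), the matrix of these columns has a uniformly bounded left inverse near $x^*$. Hence $\|w-w'\|=O(\delta)$, a contradiction. ∎

The next lemma is the source of all the length and iteration bounds. Its constant does not depend on the coefficients of the polynomial, which will be very large in the application.

**Lemma 2.9.** *Let $Q=[0,1]^{d+1}$ and let $\Psi:\mathbb R^{d+1}\to\mathbb R^d$ be $C^2$. Suppose that a polynomial map $\Pi$ of degree at most $q$ satisfies $\|\Psi-\Pi\|\le B$ and $\|D\Psi-D\Pi\|\le B$ on $Q$. Then*

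$$\int_{\|p\|\le B}\ \int_{Q\cap\Psi^{-1}(p)}\Big(1+\frac1{\sigma(D\Psi)}\Big)ds\,dp$$

*is bounded by a constant that depends only on $d$, $q$ and $B$.*

*Proof.* Let $A=\{\xi\in Q:\|\Psi(\xi)\|\le B,\ \sigma(D\Psi(\xi))>0\}$. By Sard's theorem and the coarea formula, the integral equals

$$\int_A(\sigma_1\cdots\sigma_d+\sigma_1\cdots\sigma_{d-1})\,d\xi,$$

where the singular values are those of $D\Psi$.

The product $\sigma_1\cdots\sigma_j$ is the operator norm of the matrix of $j\times j$ minors, so it is at most the sum of their absolute values. Each minor of $D\Psi$ is a signed sum of products of a minor of $D\Pi$ and a minor of $D\Psi-D\Pi$, where the empty minor equals one. The second factors are bounded in terms of $d$ and $B$. It therefore suffices to bound $\int_A|\Delta|$ for each nonempty minor $\Delta$ of $D\Pi$.

Let $\Delta$ have row set $I$ and column set $I'$, both of size $j$. Define

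$$\Xi(\xi)=\big(\Pi_I(\xi),(\xi_i)_{i\notin I'}\big).$$

Then $|\det D\Xi|=|\Delta|$ and $\Xi(A)\subset[-2B,2B]^j\times[0,1]^{d+1-j}$. By Lemma 2.3, each fibre of $\Xi$ contains at most $q^j$ points with $\Delta\ne0$. The area formula on $A\cap\{\Delta\neq0\}$ gives $\int_A|\Delta|\le(4Bq)^j$. ∎

We apply this lemma on dyadic ranges of $\tau=1/\mu$. For $T=1,2,4,\dots$, let

$$Z_T=\{(w,\tau):T\le\tau\le2T,\ (w,1/\tau,p)\in Z\text{ for some }p\}.$$

Put $M=\sqrt T$ in general and $M=1$ under (MF), and let

$$r=(TM)^{-1/k}.$$

A *cell* is a box $Q_1\times Q_2\times[T,2T]$, where $Q_1$ is a cube of side $r$ in the $x$-space and $Q_2$ is a cube of side $r'$ in the multiplier space. Translating and scaling each coordinate identifies the cell with $Q=[0,1]^{d+1}$. We call the new coordinates $\xi$, and write $\Psi(\xi)$ for the map (6) in these coordinates.

**Lemma 2.10.** *The set $Z_T$ is covered by $\lesssim r^{-n}$ cells with $r\le r'\lesssim M$, each of which satisfies*

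$$\mathbb E\int_{Q\cap\Psi^{-1}(p)}\Big(1+\frac1{\sigma(D\Psi)}\Big)ds\lesssim1.\tag{12}$$

*Under (LI), one can take $r'=r$.*

*Proof.* By Lemma 2.6, $\lesssim r^{-n}$ cubes $Q_1$ cover the $x$-projection of $Z_T$. By Lemma 2.7, a single cube $Q_2$ with side comparable to $M$ contains all the multipliers.

Under (LI), Lemma 2.8 shows that the multipliers lying over one cube $Q_1$ form a set of diameter $\lesssim r+1/T\le2r$. A bounded number of cubes of side $r$ cover this set. In either case we discard the cells that miss $Z_T$.

Fix a cell. In (6), replace each of the data by its Taylor polynomial of degree $k-1$ at the centre of $Q_1$. In the coordinates $\xi$, this gives a polynomial map $\Pi$ of degree at most $k+1$. Each component of $\Psi-\Pi$ is a sum of a bounded number of products of three factors:

- a Taylor remainder, which is $\lesssim r^k$ together with its first $\xi$-derivatives;
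- $\tau$ or $\tau-1$, which is $\lesssim T$ together with its first $\xi$-derivatives;
- $1$, $\lambda_j$ or $\beta_j$, which is $\lesssim M$ together with its first $\xi$-derivatives.

Since $r^kTM=1$, both $\Psi-\Pi$ and its derivative are $\lesssim1$ on $Q$. The set $P$ is bounded and has positive measure, so Lemma 2.9 gives (12). ∎

Let $\Gamma_p$ be the component of $H_p^{-1}(0)$ that contains $(w^{(0)},1)$. Let $\mathcal L(\varepsilon)$ be the total length of $H_p^{-1}(0)\cap\{\mu\ge\varepsilon\}$, and let $\mathcal L_x(\varepsilon)$ be the integral of $\|dx\|$ over this set. These quantities bound the corresponding lengths for $\Gamma_p$, however often the path turns back in $\mu$.

**Theorem 2.11.** *Let Assumption 2 hold, let $P$ be as above, and let $0<\varepsilon\le1/2$.*

*(i) For almost every $p\in P$, the set $\Gamma_p$ is a $C^k$ curve starting at $(w^{(0)},1)$, along which $x$ is bounded and $\mu\to0$. Every limit point of $x$ as $\mu\to0$ is an equilibrium. Under (MF), $w$ is bounded and its limit points solve (3).*

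*(ii) At every point of $\Gamma_p$ with $\mu\le1/2$, for every $i$ and every $y^i\in X^i(x^{-i})$,*

$$u_i(x)-u_i(y^i,x^{-i})\lesssim\mu\,(1+\|y^i-x^i\|),\qquad \|g(x)_+\|+\|h(x)\|\lesssim\mu^{1/2}.$$

*Under (MF), $\mu^{1/2}$ can be replaced by $\mu$.*

*(iii) The expected lengths satisfy*

$$\begin{aligned}\mathbb E\,\mathcal L_x(\varepsilon)&\lesssim\varepsilon^{-3(n-1)/(2k)}&&\text{in general},\\ \mathbb E\,\mathcal L_x(\varepsilon)&\lesssim\varepsilon^{-(n-1)/k}&&\text{under (MF)},\\ \mathbb E\,\mathcal L(\varepsilon)&\lesssim\varepsilon^{-(n-1)/k}&&\text{under (LI)}.\end{aligned}$$

*Proof.* (i) By Lemmas 2.5 and 2.1, $\Gamma_p$ is homeomorphic to $[0,\infty)$. For each $\delta>0$, the set $H_p^{-1}(0)\cap\{\mu\ge\delta\}$ is bounded by Lemma 2.6. It is closed, because (5) excludes $\lambda_j=0$ when $\mu>0$. Its intersection with $\Gamma_p$ is therefore compact, so the curve eventually leaves it for good. Thus $\mu\to0$.

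The limit points of $x$ are equilibria by Lemma 2.7. Under (MF), that lemma also bounds $w$, and (3) follows by passing to the limit in (5).

(ii) By (5), $g_j(x)\le\mu\lambda_j$ and $h(x)=\mu(\beta-c)$. So the bounds on the constraint violation follow from Lemma 2.7.

Put $y=(y^i,x^{-i})$ and multiply the first block of (5) by $x-y$. The constraints not owned by player $i$ contribute zero. For the others, use (7) and (8). By convexity of $u_i$,

$$u_i(x)-u_i(y)\le(x-y)^\top\Box u(x)\le\mu\kappa+\frac\mu{1-\mu}\|x-a\|\,\|x^i-y^i\|.$$

(iii) In a cell, $\|dx\|\le r\|d\xi\|$. By Lemma 2.10, the range $T\le\tau\le2T$ contributes

$$\lesssim r\cdot r^{-n}=(TM)^{(n-1)/k}$$

to $\mathbb E\,\mathcal L_x$. Under (LI) we have $r'=r$ and $|d\mu|=|d\tau|/\tau^2\le\|d\xi\|/T\le r\|d\xi\|$, so the same bound holds for $\mathbb E\,\mathcal L$. Summing the geometric series over dyadic $T\le1/\varepsilon$ completes the proof. ∎

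We now turn to tracing the path, and assume (MF). Put

$$z=(w,t),\qquad G(z)=H_p(w,t^2),\qquad t>0,$$

and let $\gamma$ be $\Gamma_p$ in these coordinates. The curves $\gamma$, for $p\in P$, are uniformly bounded. Let $L$ be a Lipschitz constant of $DG$, valid for all $p\in P$, on a convex set that contains their $1$-neighbourhoods. We also require $L\ge1$ and $L\ge1/b_j$ for all $j$ and all $p\in P$. Define

$$\rho(z)=\min\{\sigma(DG(z)),\,t\}/L.$$

This function is $1$-Lipschitz on that convex set.

Where $\rho>0$, let $e(z)$ be the unit vector in $\ker DG(z)$ for which $\det\binom{DG(z)}{e(z)^\top}$ has a fixed sign. The sign is chosen so that $t$ decreases in the direction $e(z_0)$ at $z_0=(w^{(0)},1)$. The iteration combines an Euler predictor with one Newton correction, as in [1]:

$$z_{\nu+1}=z_\nu+\frac{\rho(z_\nu)}{20}\,e(z_\nu)-DG(z_\nu)^+G(z_\nu).\tag{13}$$

Here $^+$ denotes the Moore–Penrose inverse, and arithmetic is exact. The method stops as soon as $t_\nu^2\le\varepsilon$. Let $\mathcal N(\varepsilon)$ be the number of steps. Each step evaluates $G$ and $DG$ once, and the method does not use $k$.

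**Theorem 2.12.** *Let Assumption 2 and (MF) hold, and let $0<\varepsilon\le1/2$. For almost every $p\in P$, iteration (13) is well defined and stops at a point with*

$$\lambda>0,\qquad\|S(w)\|+\|g(x)_+\|+\|h(x)\|+\sum_j|\lambda_jg_j(x)|\lesssim\varepsilon.\tag{14}$$

*Moreover, $\mathbb E\,\mathcal N(\varepsilon)\lesssim L\,\varepsilon^{-1-n/k}$. Under (LI),*

$$\mathbb E\,\mathcal N(\varepsilon)\lesssim L\,\varepsilon^{-1-(n-2)/k}.$$

*Proof.* Let $p$ be a regular value of $\Phi$. Then the zero set of $G$ in $\{t>0\}$ is a one-manifold oriented by $e$. By Theorem 2.11(i), $\gamma$ is the whole part of one component from $z_0$ onwards.

*Step 1: the zero set near an approximate zero.* Let $z$ be within $0.1$ of $\gamma$, and suppose that

$$\rho:=\rho(z)>0,\qquad\|G(z)\|\le L\rho^2/400.\tag{15}$$

Write $e=e(z)$ and consider the cylinder

$$W=\{z+se+y:\ |s|\le\rho/5,\ y\perp e,\ \|y\|\le\rho/5\}.$$

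Its points are within $0.3\rho$ of $z$, and $\rho\le t\le1.1$. So $W$ lies in $\{t>0\}$ and in the region where $L$ is valid.

Since $\|DG(z)^+\|\le1/(L\rho)$, the map $y\mapsto y-DG(z)^+G(z+se+y)$ has Lipschitz constant at most $0.3$ on the ball $\|y\|\le\rho/5$ in $e^\perp$. Its value at zero has norm at most

$$\rho/400+s^2/(2\rho)\le0.0225\rho.$$

It therefore maps this ball into itself. By the contraction principle and the implicit function theorem, the zeros of $G$ in $W$ form a single arc $z+se+y(s)$, with $\|y(0)\|\le\rho/200$. Differentiating the fixed point equation gives $\|y'\|\le0.3(1+\|y'\|)$, so $\|y'\|<1$.

For $\zeta\in W$, the matrix $DG(\zeta)$ is injective on $e^\perp$. Hence $\det\binom{DG(\zeta)}{e^\top}$ keeps its sign on $W$, which means that $e^\top e(\zeta)>0$. Thus increasing $s$ is the positive direction on the arc.

*Step 2: one iteration.* We show by induction that $z_\nu$ satisfies (15) and lies within $\rho(z_\nu)/200$ of a point $z_\nu^*\in\gamma$. This is clear for $\nu=0$.

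Assume it for $\nu$, and put $\rho=\rho(z_\nu)$ and $\Delta=z_{\nu+1}-z_\nu$. The two terms of $\Delta$ are orthogonal, with norms $\rho/20$ and at most $\rho/400$. Hence

$$\|\Delta\|\le0.051\rho,\qquad 0.949\rho\le\rho(z_{\nu+1})\le1.051\rho.$$

Since $G(z_\nu)+DG(z_\nu)\Delta=0$,

$$\|G(z_{\nu+1})\|\le\tfrac L2\|\Delta\|^2\le0.0014L\rho^2\le L\rho(z_{\nu+1})^2/400.$$

The point $z_{\nu+1}$ is within $0.1$ of $\gamma$. So Step 1 provides a zero $z_{\nu+1}^*$ within $\rho(z_{\nu+1})/200\le0.006\rho$ of it.

Both $z_\nu^*$ and $z_{\nu+1}^*$ lie in the cylinder $W$ of $z_\nu$. Their $s$-coordinates belong to $[-0.005\rho,0.005\rho]$ and $[0.044\rho,0.056\rho]$, respectively. Therefore $z_{\nu+1}^*$ lies on $\gamma$ after $z_\nu^*$, which completes the induction.

Let $\gamma_\nu$ be the arc between these two points. We have shown that

$$0.039\rho\le\operatorname{length}(\gamma_\nu)\le0.09\rho,\qquad 0.7\rho\le\rho(\cdot)\le1.3\rho\ \text{ on }\gamma_\nu.\tag{16}$$

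Also $t\ge0.7t_\nu$ on $\gamma_\nu$, and $t_\nu^2>\varepsilon$ whenever the step is performed. The arcs $\gamma_\nu$ do not overlap, so

$$0.03\,\mathcal N(\varepsilon)\le\int_{\gamma\cap\{t^2\ge\varepsilon/3\}}\frac{ds}{\rho}.\tag{17}$$

The integral is finite, since $\rho$ is continuous and positive on this compact part of $\gamma$. Hence the method stops.

*Step 3: the output.* On the segment from $z_\nu$ to $z_{\nu+1}$, we have $\|G\|\le0.004L\rho^2$ and $t\ge0.949t_\nu$. Since $\rho\le t_\nu/L$, it follows that

$$\|G\|\le0.005\,t^2/L<t^2b_j\quad\text{for all }j.$$

If $\lambda_j$ vanished on the segment, one component of $G$ would equal $-t^2b_j$. So $\lambda$ stays positive.

The last iterate is bounded, and it solves (5) exactly with $\mu=t^2\le\varepsilon$ and parameter $p'=p+G/t^2$. This parameter is bounded and has $b'>0$. In particular $g_j(x)\le\mu\lambda_j$, and (14) follows from (5).

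*Step 4: the mean of (17).* Use the cells of Lemma 2.10, with $r=T^{-1/k}$. The map $\xi\mapsto z$ has a diagonal Jacobian $V$. Its entries are $r$, $r'$ and one entry of modulus at most $T^{-1/2}$. Since $T^{-1/2}\le r\le r'$, we have $\|V\|\le r'$.

On the zero set, $DG\,V=t^2D\Psi$. Therefore

$$\sigma(DG)\ge\frac{\sigma(D\Psi)}{2Tr'},\qquad t\ge\frac1{\sqrt{2T}}\ge\frac1{2Tr'},$$

and so

$$\frac{\|dz\|}{\rho}\le2LT(r')^2\Big(1+\frac1{\sigma(D\Psi)}\Big)\|d\xi\|.$$

By (12), the range $T\le\tau\le2T$ contributes $\lesssim LT(r')^2r^{-n}$ to the mean of the integral in (17). Under (MF), $r'\lesssim1$, and this is $\lesssim LT^{1+n/k}$. Under (LI), $r'=r$, and it equals $LT^{1+(n-2)/k}$. Summing over dyadic $T\le3/\varepsilon$ proves both bounds. ∎

**Remark.** The expectation bounds also hold for almost every individual $p$, with an extra factor $\log^2(1/\varepsilon)$ and a constant depending on $p$. Indeed, let $X$ be nonincreasing with $\mathbb EX(\varepsilon)=O(\varepsilon^{-\alpha})$. Then $\sum_{j\ge1}j^{-2}2^{-j\alpha}X(2^{-j})$ has finite mean, so it is finite almost surely.

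## 3. Examples

The examples in this section are solved exactly. The first concerns the hypotheses of [12], and the other two concern sharpness. All players have scalar strategies $x_i$.

**Example 3.1** (Assumption 1 is not sufficient). Consider the game

$$\min_{x_1}\ (x_1-2)^2\ \ \text{s.t.}\ \ x_2^2-x_1\le0;\qquad\qquad\min_{x_2}\ (x_2-2)^2\ \ \text{s.t.}\ \ x_1^2-x_2\le0.$$

All functions are convex polynomials. Each player has one constraint, whose derivative in the player's own variable is $-1$. The point $(1/2,1/2)$ is strictly feasible. Finally $C\subset[0,1]^2$, so (C4) is vacuous. Thus Assumption 1 holds.

However, the best reply of player 1 is $\max\{2,x_2^2\}\ge2$, so no point of $C$ is an equilibrium. Theorem 2.8 of [12] therefore needs additional hypotheses, such as those in the remark after Lemma 2.4.

The next two examples share one construction, with $n\ge2$ players and no constraints. Let $\chi$ be a smooth nondecreasing function with $\chi(s)=0$ for $|s|\le3$ and $\chi(s)=s$ for $|s|\ge4$. Given a nondecreasing $\phi:\mathbb R\to[0,1]$ and a function $\omega$, both positive on $(0,\infty)$, put

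$$F_1=\phi(x_1)+\chi(x_1),\qquad F_i=\phi(x_1)\sin\big(\omega(x_1)x_{i-1}\big)+\chi(x_i)\quad(2\le i\le n).$$

Let $u_i$ be the integral of $F_i$ in the variable $x_i$, starting from $0$. Then $\Box u=F$, each $u_i$ is convex in $x_i$, and $x^\top F(x)>0$ outside a ball that does not depend on $\phi$ or $\omega$. So Assumption 2 and (LI) hold whenever $F$ is $C^k$.

Take $P=[1,2]\times[-\frac14,\frac14]^{n-1}$. For $0<\mu\le1$, the matrix $\partial_xH_p$ is triangular with positive diagonal. For every $a\in P$, the path begins as follows, with $s$ decreasing from $a_1$ towards $0$:

$$x_1=s,\qquad x_i=a_i-(a_1-s)\sin\big(\omega(s)x_{i-1}\big),\qquad\mu=\frac{\phi(s)}{\phi(s)+a_1-s}.\tag{18}$$

Here $|x_i|<3$, so the terms $\chi(x_i)$ vanish. Also $\mu$ decreases along the path.

Let $I\subset(0,a_1-\frac12]$ be an interval on which $\omega\ge\omega_0$ and across which $s\omega(s)$ changes by $\Theta$. Call a subinterval a *sweep* of $x_i$ if $x_i\le-\frac14$ at one end and $x_i\ge\frac14$ at the other.

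If the phase $\omega x_{i-1}$ changes by $\Theta'$ across a subinterval, then by (18) that subinterval contains at least $\Theta'/\pi-2$ nonoverlapping sweeps of $x_i$. Across each sweep of $x_i$, the next phase $\omega x_i$ changes by at least $\omega_0/2$. By induction on $i$, for large $\Theta$ and $\omega_0$,

$$\int_I|dx_n|\gtrsim\Theta\,\omega_0^{\,n-2}.\tag{19}$$

**Example 3.2** (Both exponents are sharp). For small $\varepsilon$, take

$$\phi\equiv\varepsilon,\qquad\omega\equiv\varepsilon^{-1/k},\qquad I=[a_1-\tfrac34,\ a_1-\tfrac12].$$

On each ball, the maps $F$ are bounded in $C^k$ uniformly in $\varepsilon$. For unconstrained games, the proofs in Section 2 use only such a bound together with $n$, $k$, $P$, $R$ and $\vartheta$. Hence $L$ and the constants in both theorems can be chosen independently of $\varepsilon$ for this family.

On $I$ we have $1.2\varepsilon\le\mu\le2\varepsilon$. By (19), for every $a\in P$,

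$$\mathcal L_x(\varepsilon)\ge\int_I|dx_n|\gtrsim\varepsilon^{-(n-1)/k}.$$

To count the steps, multiply $DG$ on the left by a unit vector orthogonal to the column $\partial_tG$. On the part of the path over $I$, this gives

$$\sigma(DG)\le\|\partial_xG\|\lesssim\varepsilon^{1-1/k}.$$

By (16), every arc $\gamma_\nu$ that meets this part has length $\lesssim\varepsilon^{1-1/k}/L$. The last point $z_\nu^*$ has $\mu\le1.005^2\varepsilon<1.2\varepsilon$, so the arcs cover this part. Consequently, for almost every $a\in P$,

$$\mathcal N(\varepsilon)\gtrsim L\,\varepsilon^{-1-(n-2)/k}.$$

Thus both upper bounds are attained, up to constant factors, on a family of games that is bounded in $C^k$.

**Example 3.3** (A single game). For $s>0$, take

$$\phi(s)=e^{-1/s},\qquad\omega(s)=s^3e^{1/(ks)},$$

and put $\phi=\omega=0$ for $s\le0$.

As $s=x_1\downarrow0$, the derivatives of order $j\le k$ of $\phi(x_1)\sin(\omega(x_1)x_{i-1})$ are, locally uniformly,

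$$O\big(e^{-1/s}(s\,e^{1/(ks)})^j\big)=O(s^k).$$

Hence $F$ is $C^k$.

Let $\Lambda=\log(1/(3\varepsilon))$ and $I=\{s:\Lambda-k\le1/s\le\Lambda\}$. On $I$ we have $\mu\ge\phi/3\ge\varepsilon$. For small $\varepsilon$, we may take $\omega_0\gtrsim\Lambda^{-3}e^{\Lambda/k}$ and $\Theta\gtrsim\Lambda^{-4}e^{\Lambda/k}$. By (19), for every $a\in P$ and all small $\varepsilon$,

$$\mathcal L_x(\varepsilon)\gtrsim\varepsilon^{-(n-1)/k}\big(\log(1/\varepsilon)\big)^{-(3n-2)}.$$

So the length exponent cannot be lowered even for one fixed game.

Every path that starts in $P$ has infinite length, and (18) shows that $x_2$ has no limit as $\mu\to0$. For $k\ge3$ this game satisfies Assumption 1. Hence the finite terminal arc length $s^*$ in Theorem 2.9 of [12] need not exist. Related oscillations are known for central paths in convex optimization [14].

## 4. Conclusion

Under Assumption 2, the homotopy (5) leads to equilibria from almost every admissible start, and the expected length of its strategy path grows at most polynomially in $1/\varepsilon$. Under linear independence, the expected length is $O(\varepsilon^{-(n-1)/k})$, and the Euler–Newton iteration (13) takes $O(\varepsilon^{-1-(n-2)/k})$ expected steps. Both exponents are sharp for this method. For the $C^3$ games of [12], with corrected hypotheses, the bounds are $O(\varepsilon^{-(n-1)/2})$ and $O(\varepsilon^{-n/2})$.

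We have not determined whether the length exponent without (MF), or the iteration exponent without (LI), can be lowered.
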